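\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\local}{\mathrm{local}}
\newcommand{\myglobal}{\mathrm{global}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\def\I{\mathbb{1}}
\def\ve{\varepsilon}

\title{An optimal monotone soft maximum for mixed packing and covering semidefinite programs}
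\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Young's analysis of packing and covering linear programs uses a soft maximum whose exponential has an increasing gradient. The matrix version $\ln\tr\exp$, used by Jain and Yao~\cite{JY}, is known to lack this property. We ask how well a function that has the property can approximate the largest eigenvalue. For $n\times n$ matrices with spectrum in $[0,N]$, the optimal error is $(1+o(1))\int_0^N\min\{1,\frac{n-1}{3x}\}\,dx$ as $N\to\infty$, uniformly in $n\geq2$. In particular, up to $N\approx n/3$ the average eigenvalue is asymptotically optimal. We also show that the best $p$-supermodular approximation of the spectral norm loses a factor $\Theta(\sqrt{n/p})$, and we give lower bounds for potentials tailored to the input. Finally, we show that the algorithm of~\cite{JY}, as stated, can need $\Omega(n)$ iterations.
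\end{abstract}

\section{Introduction}

Young's parallel algorithm for mixed packing and covering linear programs~\cite{Young} gives each variable a price, and its running time analysis rests on the fact that prices never fall. Jain and Yao~\cite{JY} carried the algorithm over to the constraints $\sum_i x_iP_i\leq\I$ and $\sum_ix_iC_i\geq\I$. Here the $P_i$ are positive semidefinite, the $C_i$ are non-negative and diagonal, $\I$ is the identity and $\leq$ is the L\"owner order. Their soft maximum eigenvalue is $\mathrm{Imax}=\ln F$ with $F(A)=\tr\exp(A)$, and their prices are
$$\local_j(x)=\frac{\tr\big(\nabla F(\sum_ix_iP_i)\,P_j\big)}{\tr\big(\nabla F(-\sum_ix_iC_i)\,C_j\big)}.$$
These prices can fall, because $\nabla F=\exp$ does not preserve the L\"owner order. Allen-Zhu, Lee and Orecchia~\cite{ALO} recorded this gap in~\cite[Lemma 8]{JY} and left open whether that analysis can be fixed. The same assumption appeared in the first version of~\cite{PTZ}, and it later invalidated the iteration bound of~\cite{JLLPT}. For pure packing programs, the analyses of~\cite{ALO,PTZ} do without it. In this work we ask whether a different soft maximum would make the assumption true, and at what cost.

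Our matrices are $n\times n$ with $n\geq2$. They may be real symmetric or complex Hermitian, and the results are the same in both cases. Call a real function $F$ of matrices {\em supermodular} if
\begin{equation}\label{eq:sm}
F(A+B)+F(A+C)\leq F(A)+F(A+B+C)
\end{equation}
for all $A$ in its domain and all $B,C\geq0$. For smooth $F$ this says that $\nabla F$ preserves the L\"owner order, or equivalently that $D^2F(A)[B,C]\geq0$ for all $B,C\geq0$.

\begin{definition}
A {\em monotone soft maximum} is a real function $\Phi$, defined on all symmetric (or Hermitian) matrices, such that $e^\Phi$ is supermodular and $\Phi(A+t\I)=\Phi(A)+t$ for all real $t$. Its {\em error} at scale $N>0$ is
$$\err_N(\Phi)=\sup_{0\leq A\leq N\I}\big(\Phi(A)-\lmax(A)\big)-\inf_{0\leq A\leq N\I}\big(\Phi(A)-\lmax(A)\big).$$
\end{definition}
We do not assume that $\Phi$ is smooth, convex or a function of the eigenvalues. On diagonal matrices, $\mathrm{Imax}$ has both properties and has error at most $\ln n$ at every scale.

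\medskip
\noindent{\bf Q1:} What is the infimum $\cE(n,N)$ of $\err_N(\Phi)$ over all monotone soft maxima $\Phi$?

\begin{theorem}\label{thm:main}
Let $\nu=(n-1)/3$ and
$$\psi=\int_0^N\min\Big\{1,\frac{\nu}{x}\Big\}\,dx=\begin{cases}N&\text{if }N\leq\nu,\\ \nu+\nu\ln(N/\nu)&\text{if }N\geq\nu.\end{cases}$$
For all $n\geq2$ and $N>0$,
$$\psi-9\psi^{3/4}\leq\cE(n,N)\leq\psi+490\,\psi^{1/2}.$$
Moreover, one explicit monotone soft maximum has error at most $\psi+200\sqrt n$ at all scales $N$ simultaneously.
\end{theorem}
Thus for large $N\leq\nu$, the average eigenvalue $\tr(A)/n$ is asymptotically as good an approximation to the largest eigenvalue as monotonicity allows. Young's method works at a large scale $N$ at which the error is about $\ve N$. For matrices, monotonicity therefore raises this scale from order $\ve^{-1}\ln n$ to order $n\,\ve^{-1}\ln(1/\ve)$.

One may give up the rule for shifts and ask only for a multiplicative approximation. For diagonal matrices, $\tr A^p$ with $p\approx\ln n$ then achieves a constant factor.

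\medskip
\noindent{\bf Q2:} What is the infimum $\alpha(n,p)$ of all $\alpha$ for which some supermodular $G$ on the positive semidefinite cone satisfies $\norm{A}^p\leq G(A)\leq\alpha^p\norm{A}^p$?

\begin{theorem}\label{thm:mult}
For $2\leq p\leq n$ we have $\frac17\sqrt{n/p}\leq\alpha(n,p)\leq6\sqrt{n/p}$.
\end{theorem}

An algorithm could also choose its potential after reading $P_1,\ldots,P_m$. Such a potential is any function of $x$, and it needs to be supermodular only in the coordinates of $x$ and only on a bounded region. Write $A(x)=\sum_jx_jP_j$. A function $G$ on $\{0,1\}^m$ is supermodular if $G(x)+G(y)\leq G(x\wedge y)+G(x\vee y)$.

\medskip
\noindent{\bf Q3:} Can a potential tailored to the input achieve polylogarithmic bounds?

\begin{theorem}\label{thm:tailored}
It cannot, even for positive semidefinite $P_j$ of rank one and $x\in\{0,1\}^m$.
\begin{enumerate}
\item[(a)] For $0<N\leq n-1$ there is an input with $m=2(n-1)$ and $\sum_jP_j\leq N\I$ with the following property. If $e^\Phi$ is supermodular and $\norm{A(x)}\leq\Phi(x)\leq\norm{A(x)}+\Delta$ for all $x$, then $\Delta\geq N/8-\ln2$.
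\item[(b)] For integers $p\geq2$ and $t\geq1$ there is an input with $n=(16p+1)^t$ and $m\leq n^2$ with the following property. If $G$ is supermodular and $\norm{A(x)}^p\leq G(x)\leq\alpha^p\norm{A(x)}^p$ for all $x$, then $\alpha\geq(6/5)^t=n^{\Omega(1/\log p)}$.
\end{enumerate}
\end{theorem}
We do not know whether (b) is tight for polynomial $m$. Our last result shows that falling prices affect the algorithm of~\cite{JY} itself, so that Lemma 8 and Corollary 9 there do not hold as stated.

\begin{theorem}\label{thm:slow}
For every $\ve\in(0,1)$ there is an $\ell$ such that, for all large $k$, some feasible input with $n=k\ell$ and $m=k+1$ makes the algorithm of~\cite{JY} perform at least $k$ iterations without changing its threshold.
\end{theorem}
These results concern the monotonicity argument and one particular algorithm. They are not lower bounds on the parallel complexity of the semidefinite programs.

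The closest earlier work is of two kinds. For trace functions $\tr h(A)$, monotonicity of the gradient in all dimensions is governed by L\"owner's theorem. Eghbali, Saunderson and Fazel~\cite{ESF} used this to design concave trace functions for online allocation, and related results for principal submatrices appear in~\cite{AHP,FG}. Our lower bounds apply to arbitrary functions, and our constructions are not trace functions. For vectors, Kesselheim, Molinaro and Singla~\cite{KMS} introduced approximation by norms with supermodular $p$-th power. They showed that symmetric norms on $\mathbb{R}^m$ admit $\alpha,p=O(\log m)$, while some monotone norm needs $\alpha p=\Omega(\sqrt m)$. Questions {\bf Q2} and {\bf Q3} take their notion to the norms defined by semidefinite packing constraints. Optimal smoothings of $\lmax$ under a different requirement, a Lipschitz gradient, are studied in~\cite{SG}.

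\section{Construction and analysis}

Figure~\ref{fig:con} defines our soft maximum $\Phi_*$. It combines the standard log-determinant barrier with the barrier $\tr(u\I-A)^{-1}$ of Batson, Spielman and Srivastava~\cite{BSS}, which was interpreted as a regularizer in~\cite{ALiO}. Adding a logarithmic barrier to a second regularizer is a known device in online learning~\cite{BCL}. This section proves Theorems~\ref{thm:main} and~\ref{thm:slow}. Theorems~\ref{thm:mult} and~\ref{thm:tailored} are proved in the appendix.

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} An $n\times n$ Hermitian matrix $A$.

\medskip
\noindent{\bf Output:} The soft maximum $\Phi_*(A)$.
\begin{enumerate}
\item Set $b=200\sqrt n$.
\item For $u>\lmax(A)$, set $\displaystyle\Lambda(A,u)=u-\frac13\ln\det(u\I-A)+\frac b3\tr\big((u\I-A)^{-1}\big)$.
\item Return $\Phi_*(A)=\min_u\Lambda(A,u)$.
\end{enumerate}
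}
\noindent\hrulefill
\caption{Construction}\label{fig:con}
\end{figure}

\subsection*{Idea of the construction}

This paragraph is only motivation. Let the top eigenvalue be $x$, let another eigenvalue lie a large distance $\gamma$ below it, and suppose that $e^\Phi$ behaves like $e^x\gamma^{-\beta}$. Test supermodularity on the two rank-one matrices built from the vectors $e_1\pm\sqrt{\theta\gamma}\,e_2$. To leading order this gives $(1+\theta\beta)^2+\theta^2\beta\geq2\theta$, which holds for all $\theta>0$ exactly when $\beta\geq1/3$. So every eigenvalue at distance $\gamma$ from the top should receive at least $1/(3\gamma)$ of the gradient's unit trace. When $n-1$ eigenvalues are at that distance, the top one loses $\min\{1,\nu/\gamma\}$, and integrating this loss gives $\psi$. The log-determinant with coefficient $1/3$ assigns exactly these weights. On its own it violates~\eqref{eq:sm} when two eigenvalues share most of the weight. The second barrier corrects this at an additive cost of $O(\sqrt n)$.

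\subsection*{Correctness analysis}

We first record what the definition implies. In particular, a smooth monotone soft maximum satisfies both increment bounds of~\cite[Lemma 2]{JY}, with $-\Phi(-A)$ as the soft minimum.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be a monotone soft maximum. Then $\Phi(A+B)\geq\Phi(A)$ for $B\geq0$, and $|\Phi(A)-\Phi(A')|\leq\norm{A-A'}$. If $\Phi$ is smooth and $0\leq B\leq\ve\I$ with $0<\ve\leq1$, then
$$\Phi(A+B)-\Phi(A)\leq(1+\ve)\tr(\nabla\Phi(A)B)\quad\text{and}\quad\Phi(A)-\Phi(A-B)\geq(1-\ve/2)\tr(\nabla\Phi(A)B).$$
\end{lemma}
\begin{proof}
Let $F=e^\Phi$. Taking $C=\I$ in~\eqref{eq:sm} gives $(e-1)(F(A+B)-F(A))\geq0$. The Lipschitz bound follows from $A\leq A'+\norm{A-A'}\I$. For $t\in[0,1]$ we have $\nabla F(A+tB)\leq\nabla F(A+t\ve\I)=e^{t\ve}\nabla F(A)$, and similarly $\nabla F(A-tB)\geq e^{-t\ve}\nabla F(A)$. Pair these with $B$, integrate over $t$, and use $\ln(1+a)\leq a$.
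\end{proof}

The next fact follows from the implicit function theorem and the chain rule.

\begin{fact}\label{fact:min}
Let $\Lambda(A,u)$ be smooth, with $\Lambda_u=0$ and $\Lambda_{uu}>0$ at some point. Near that point the solution $u(A)$ of $\Lambda_u=0$ is smooth, and $F(A)=\exp\Lambda(A,u(A))$ satisfies
$$\frac{D^2F[B,C]}{F}=D\Lambda[B]\,D\Lambda[C]+D^2\Lambda[B,C]-\frac{D\Lambda_u[B]\,D\Lambda_u[C]}{\Lambda_{uu}}.$$
On the right, $D$ is the derivative in $A$ with $u$ fixed.
\end{fact}

The function $\Lambda$ of Figure~\ref{fig:con} has $\Lambda_{uu}>0$ and tends to infinity at both ends of the range of $u$. So the minimizer is unique and $\Phi_*$ is smooth. Fix $A$ and its minimizer $u$, and work in an eigenbasis of $A$. Let $d_i>0$ be the eigenvalues of $u\I-A$, and define
$$\rho_i=\frac{d_i+b}{3d_i^2},\qquad s_i=\frac{b}{d_i+b},\qquad L_{ij}=\frac{d_id_j+b(d_i+d_j)}{3d_i^2d_j^2}=3\rho_i\rho_j(1-s_is_j).$$
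Also let $S=\sum_iL_{ii}$ and $a_i=L_{ii}/(\rho_i\sqrt S)$. The equation $\Lambda_u=0$ reads $\sum_i\rho_i=1$. Differentiating the determinant and the inverse gives
\begin{equation}\label{eq:der}
D\Lambda[B]=\sum_i\rho_iB_{ii},\quad D^2\Lambda[B,C]=\sum_{i,j}L_{ij}B_{ij}C_{ji},\quad D\Lambda_u[B]=-\sum_iL_{ii}B_{ii},\quad\Lambda_{uu}=S.
\end{equation}

\begin{lemma}\label{lem:a}
For every $i$ we have $a_i^2\leq3(1-s_i^2)$ and $0<a_i\leq s_i<1$.
\end{lemma}
\begin{proof}
Since $L_{ii}\leq S$, we have $a_i^2\leq L_{ii}/\rho_i^2=3(1-s_i^2)$. If $s_i\geq\sqrt3/2$, this already gives $a_i\leq s_i$.

For the other case we bound $S$ from below. As $L_{jj}\geq1/(3d_j^2)$, we have $\sum_jd_j^{-2}\leq3S$. By $\sum_j\rho_j=1$ and the Cauchy--Schwarz inequality,
$$3=\sum_jd_j^{-1}+b\sum_jd_j^{-2}\leq\sqrt{3nS}+3bS.$$
If $b^2S<196$, the right side is less than $\sqrt{588}/200+588/(200\sqrt2)<3$. Hence $b\sqrt S\geq14$. Now $L_{ii}/\rho_i=(1+s_i)/d_i$ and $b/d_i=s_i/(1-s_i)$. So for $s_i<\sqrt3/2$,
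$$\frac{a_i}{s_i}=\frac{1+s_i}{1-s_i}\cdot\frac1{b\sqrt S}\leq\frac{7+4\sqrt3}{14}<1.$$
\end{proof}

\begin{lemma}\label{lem:phi}
Let $\phi_i=\sqrt{4-3s_i^2-a_i^2}$. Then $\big|3(1-s_is_j)-\phi_i\phi_j\big|\leq1-a_ia_j$ for all $i,j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:a}, $\phi_i^2\geq1$ and $\phi_i^2\geq4(1-s_i^2)$. The vectors $(\phi_i,\sqrt3s_i,a_i)$ have length $2$, so $\phi_i\phi_j+3s_is_j+a_ia_j\leq4$. This is one of the two inequalities. For the other, assume $s_i\geq s_j$. Then
$$\phi_i\phi_j\geq2\sqrt{1-s_j^2}\geq2(1-s_j^2)\geq2(1-s_is_j),$$
and therefore $3(1-s_is_j)-\phi_i\phi_j\leq1-s_is_j\leq1-a_ia_j$.
\end{proof}

\begin{lemma}\label{lem:mono}
$\Phi_*$ is a monotone soft maximum.
\end{lemma}
\begin{proof}
The rule for shifts holds because $\Lambda(A+t\I,u+t)=\Lambda(A,u)+t$. Let $F=e^{\Phi_*}$. By bilinearity it suffices to show $D^2F(A)[B,C]\geq0$ for $B=vv^*$ and $C=ww^*$. Put $z_i=\rho_iv_i\overline{w_i}$. The matrix $(1-a_ia_j)$ is symmetric with non-negative entries, and
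$$\rho_i\rho_j\big(|v_i|^2|w_j|^2+|v_j|^2|w_i|^2\big)\geq2|z_i||z_j|.$$
Hence, starting from Fact~\ref{fact:min} and~\eqref{eq:der},
\begin{align*}
\frac{D^2F[B,C]}{F}&=\sum_{i,j}(1-a_ia_j)\rho_i\rho_j|v_i|^2|w_j|^2+\sum_{i,j}3(1-s_is_j)z_i\overline{z_j}\\
&\geq\sum_{i,j}(1-a_ia_j)|z_i||z_j|+\sum_{i,j}3(1-s_is_j)z_i\overline{z_j}\\
&\geq\sum_{i,j}\phi_i\phi_jz_i\overline{z_j}\qquad\text{(by Lemma~\ref{lem:phi})}\\
&=\Big|\sum_i\phi_iz_i\Big|^2\geq0.\qedhere
\end{align*}
\end{proof}

\subsection*{Error analysis}

\begin{lemma}\label{lem:upper}
For every $N>0$ we have $\err_N(\Phi_*)\leq\psi+b$.
\end{lemma}
\begin{proof}
Let $c=\frac n3-\frac n3\ln\frac n3$, the minimum of $v-\frac n3\ln v$ over $v>0$. The function $\Phi_*$ depends only on the eigenvalues. So by Lemma~\ref{lem:basic}, every $0\leq A\leq N\I$ satisfies
$$\Phi_*(\diag(0,-N,\ldots,-N))\leq\Phi_*(A)-\lmax(A)\leq\Phi_*(0).$$
Taking $u=n/3$ shows that $\Phi_*(0)\leq c+b$. For the left side, let $N'=\min\{N,\nu\}$, so that $\psi=N'+\nu\ln(N/N')$. Given $u>0$, put $v=u+N'$. Then $u\leq v$ and $u+N\leq vN/N'$. Dropping the positive last term of $\Lambda$,
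$$\Lambda(\diag(0,-N,\ldots,-N),u)\geq u-\tfrac13\ln u-\nu\ln(u+N)\geq v-\tfrac n3\ln v-\psi\geq c-\psi.$$
\end{proof}

The lower bound follows two eigenvalues and applies a maximum principle. For a constant $\tau>0$ and $x>y$, define
$$\cL_\tau f=f_{xx}+2\tau f_{xy}+\tau^2f_{yy}-2\tau\,\frac{f_x-f_y}{x-y}.$$

\begin{lemma}\label{lem:pde}
Let $\Phi$ be a smooth monotone soft maximum on real symmetric matrices, invariant under orthogonal conjugation, with $\Phi(0)=0$. Then $f(x,y)=\exp\Phi(\diag(x,y,0,\ldots,0))$ satisfies:
\begin{enumerate}
\item[(i)] $0<f(x,y)\leq e^x$ for $y\leq0\leq x$;
\item[(ii)] $f=f_x+(n-1)f_y$ on the line $y=0$;
\item[(iii)] $\cL_\tau f\geq0$ for all $x>y$ and $\tau>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=e^\Phi$. Part (i) follows from Lemma~\ref{lem:basic}. For (ii), differentiate $F(A+t\I)=e^tF(A)$ in $t$ at $A=\diag(x,0,\ldots,0)$. By symmetry, the last $n-1$ diagonal entries contribute equally.

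For (iii), let $A=\diag(x,y,0,\ldots,0)$, $J=\diag(1,\tau,0,\ldots,0)$ and $K=e_1e_2^T+e_2e_1^T$. Both matrices $J\pm\sqrt\tau K$ are positive semidefinite, so $D^2F[J,J]-\tau D^2F[K,K]\geq0$. The first term is $f_{xx}+2\tau f_{xy}+\tau^2f_{yy}$. The leading $2\times2$ block of $A+tK$ has eigenvalues $x+\frac{t^2}{x-y}+O(t^4)$ and $y-\frac{t^2}{x-y}+O(t^4)$. By invariance, $D^2F[K,K]=2(f_x-f_y)/(x-y)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $f$ be smooth and satisfy (i)--(iii). Let $0<\eta<1/4$ and $x_0=4/\eta^3$. For all $N\geq x_0$,
$$N-\ln f(N,0)\geq(1-4\eta)\psi-x_0-\ln(2/\eta).$$
\end{lemma}
\begin{proof}
Let $\mu=(1-4\eta)\nu$ and $0<\delta<1/14$. On $\Omega=\{x\geq x_0,\ y\leq0\}$ put $\gamma=x-y$ and $r=\gamma/x\geq1$, and define
$$w(x)=\delta+\max\{\eta,1-\mu/x\},\qquad W(x)=\int_{x_0}^xw,\qquad H(x,y)=e^{W(x)}\big(r^{-1/3}+\eta r\big).$$
By (i), $f/H\leq e^{x-W(x)}/(\eta r)$. Since $x-W(x)\to-\infty$, the ratio $f/H$ tends to $0$ at infinity in $\Omega$. It therefore attains its maximum at some point $(x,y)$. We claim that $x=x_0$.

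Suppose first that $x>x_0$ and $y=0$. Then $f_x/f=H_x/H=w$ and $f_y/f\geq H_y/H=\frac{1/3-\eta}{(1+\eta)x}$. Part (ii) gives the contradiction
$$1\geq w+\frac{\nu(1-3\eta)}{(1+\eta)x}\geq w+\frac\mu x\geq1+\delta.$$

Suppose next that $x>x_0$ and $y<0$. The function $w$ is continuous and piecewise smooth. Its derivative at $\xi$ is $0$ for $\xi<\mu/(1-\eta)$ and $\mu/\xi^2$ beyond that point, so it is at most $(1-\eta)/\xi$. Hence near $x$, the function $W$ lies below the quadratic with the same value and slope at $x$ and with second derivative $1/x$. Replace $W$ by this quadratic. Then $H$ is smooth, and $f/H$ still has a local maximum at $(x,y)$, say with value $c>0$. At this point $f-cH$ has zero gradient and negative semidefinite Hessian. By (iii), $\cL_\tau H\geq0$ there for every $\tau>0$.

Take $\tau=\frac32w\gamma$, evaluated at this point. For $T=e^Wr^q$ with $q\in\{-1/3,1\}$, differentiating $\ln T=W+q\ln\gamma-q\ln x$ gives
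\begin{align*}
\frac{\cL_\tau T}{T}&=\Big(w\big(1-\tfrac{3q}2\big)+\frac q\gamma-\frac qx\Big)^2+\frac1x+\frac q{x^2}-q\Big(\frac1\gamma-\frac{3w}2\Big)^2-3w\Big(w+\frac{2q}\gamma-\frac qx\Big)\\
&\leq\frac{(3q+1)(3q-8)}4\,w^2+\frac1x+\frac{7w}x+\frac2{x^2}\qquad\text{(as $\gamma\geq x$, $|q|\leq1$, $|q(2-3q)|=1$)}\\
&\leq\frac{(3q+1)(3q-8)}4\,w^2+\frac9x\qquad\text{(as $w\leq15/14$, $x\geq4$)}.
\end{align*}
The coefficient of $w^2$ is $0$ for $q=-1/3$ and $-5$ for $q=1$. Since $w\geq\eta$, $r\geq1$ and $x\geq4/\eta^3$,
$$\cL_\tau H\leq e^Wr\Big(\frac{18}x-5\eta^3\Big)<0.$$
This contradiction proves the claim.

Return to the original $W$. On $x=x_0$ we have $f/H\leq e^{x_0}/\eta$, so this bound holds on all of $\Omega$. Evaluating at $(N,0)$ and letting $\delta\to0$,
$$\ln f(N,0)\leq x_0+\ln(2/\eta)+\int_0^N\max\{\eta,1-\mu/x\}\,dx.$$
The integral equals $N-\int_0^N\min\{1-\eta,\mu/x\}\,dx$, which is at most $N-(1-4\eta)\psi$.
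\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
Lemmas~\ref{lem:mono} and~\ref{lem:upper} give the last statement. If $N\geq\nu$, then $\psi\geq\nu\geq n/6$, so $b\leq490\sqrt\psi$. If $N\leq\nu$, then $\tr(A)/n$ is a monotone soft maximum with error at most $N=\psi$. This proves the upper bound.

For the lower bound we may assume $\psi>9^4$, since otherwise there is nothing to prove. Let $\Phi$ be a monotone soft maximum. Restricting it to real matrices does not increase its error. Let $O$ be a uniformly random orthogonal matrix. Let $Z$ be an independent random symmetric matrix whose density is smooth, invariant under orthogonal conjugation, and supported on $\norm Z\leq\zeta$. Then
$$\widetilde\Phi(A)=\ln\E\exp\Phi\big(O(A+Z)O^T\big)$$
is a smooth, invariant monotone soft maximum. By Lemma~\ref{lem:basic}, $\err_N(\widetilde\Phi)\leq\err_N(\Phi)+2\zeta$. Subtract a constant so that $\widetilde\Phi(0)=0$, and let $f$ be as in Lemma~\ref{lem:pde}. Comparing $A=0$ with $A=\diag(N,0,\ldots,0)$ gives $\err_N(\widetilde\Phi)\geq N-\ln f(N,0)$.

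Apply Lemma~\ref{lem:max} with $\eta=\psi^{-1/4}$, for which $x_0=4\psi^{3/4}\leq\psi\leq N$. We obtain
$$\err_N(\widetilde\Phi)\geq\psi-8\psi^{3/4}-\ln(2\psi^{1/4})\geq\psi-9\psi^{3/4}.$$
Now let $\zeta\to0$.
\end{proofof}

\subsection*{Running time analysis}

We recall the algorithm of~\cite[Figure 1]{JY}. It uses $\local_j$ with $F=\tr\exp$, together with $\myglobal(x)=F(\sum_ix_iP_i)/F(-\sum_ix_iC_i)$ and a scale $N\geq2\ln(n)/\ve$. It starts from $x_j=1/(m\norm{P_j})$ and $g=\myglobal(x)$, and it runs while $\lambda_{\min}(\sum_ix_iC_i)<N$. Call $j$ {\em active} if $\local_j(x)$ is at most the threshold $(1+\ve)g$. An iteration does the following.
\begin{enumerate}
\item If no index is active, it resets $g=\myglobal(x)$.
\item If $\min_j\local_j(x)>\myglobal(x)$, it reports infeasibility.
\item It deletes from the $C_j$ the coordinates on which $\sum_ix_iC_i$ exceeds $N$.
\item It multiplies the active $x_j$ by a common factor. The factor is chosen so that the larger of the norms of the increments of $\sum_ix_iP_i$ and $\sum_ix_iC_i$ equals $\ve$.
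\end{enumerate}
We build a chain of variables in which raising each one lowers the price of the next just below the threshold.

\begin{proofof}{Theorem~\ref{thm:slow}}
Let $J=\diag(1,0)$, and let $V_\pm$ be the orthogonal projections onto $(1,\pm e^{\ve/4})$. At $X=\ve J$, the derivative $\frac{d}{ds}\tr(V_+\exp(X+sV_-))|_{s=0}$ is a positive multiple of
\begin{equation}\label{eq:neg}
2e^\ve-2e^{\ve/2}\,\frac{e^\ve-1}{\ve}<0.
\end{equation}
By continuity, it is negative for all $X$ near $\ve J$.

Split the $n=k\ell$ coordinates into $k$ blocks, indexed cyclically. Each block has one private coordinate, one two-dimensional plane and $\ell-3$ padding coordinates. Let $\kappa>0$ be small and let $\theta\in[1,4]$. The variables are $x_0,\ldots,x_k$, with the following matrices.
\begin{itemize}
\item In every block, $P_0$ is $0$ on the private coordinate, $J$ on the plane and the identity on the padding. Also $C_0=\I$.
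\item For $1\leq j\leq k$, the matrix $P_j$ is $1$ on the private coordinate of block $j$, $\kappa V_+$ on plane $j$, $\kappa V_-$ on plane $j+1$, and zero elsewhere. The matrix $C_j$ is $\theta_j/\ell$ times the projection onto block $j$. Here $\theta_1=e^{\ve/2}\theta$, $\theta_k=e^{-\ve/2}\theta$, and $\theta_j=\theta$ otherwise.
\end{itemize}
All $P_j$ have norm $1$, and $x=(1,0,\ldots,0)$ is feasible. Below, $o(1)$ denotes a quantity that tends to $0$ as $\max\{\kappa,1/\ell,1/k\}\to0$, uniformly in $j$, $\theta$ and $x\in[0,3]^m$. Computing block by block,
$$\myglobal(x)=e^{2x_0}+o(1),\quad\local_0(x)=e^{2x_0}+o(1),\quad\local_j(x)=\frac{e^{x_0+x_j}}{\theta_j}+o(1)\quad(j\geq1).$$
In the iterations considered below we will have $\norm{\sum_ix_iC_i}\leq\ve+o(1)<N$, so the loop continues and nothing is deleted. Infeasibility is never reported in them, since $P_0\leq\I=C_0$ gives $\local_0\leq\myglobal$.

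The initial threshold is $T=1+\ve+o(1)$. All initial prices are at most $e^{\ve/2}+o(1)<T$. So the first iteration raises all variables to a common value $t$. We have $t=\ve+o(1)$, because $\sum_jP_j$ and $\sum_jC_j$ both have norm $1+o(1)$. Both $T$ and $t$ are continuous in $\theta$.

For $2\leq j\leq k-1$, the price $\local_j$ is a function of $(x_0,x_{j-1},x_j,x_{j+1})$ that does not depend on $j$. Let $R$ and $R'$ be its values at $(t,t,t,t)$ and $(t,t+\ve,t,t)$. Between these two points only one term of $\local_j$ changes, namely the term
$$\kappa\tr\big(V_+\exp(tJ+\kappa tV_++\kappa x_{j-1}V_-)\big)$$
of its numerator. The exponent is $\ve J+o(1)$, so $R'<R$ by~\eqref{eq:neg}. Both $R$ and $R'$ equal $e^{2\ve}/\theta+o(1)$. Hence $(R+R')/2-T$ is positive at $\theta=1$ and negative at $\theta=4$. Choose $\theta$ at which it vanishes. Then
$$R'<T<R\qquad\text{and}\qquad e^{2\ve}/\theta=1+\ve+o(1).$$

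Suppose that after iteration $i$, where $1\leq i\leq k-1$, the threshold is $T$, the variables $x_1,\ldots,x_{i-1}$ equal $t+\ve$, and all the others equal $t$. This holds for $i=1$. The prices are then as follows.
\begin{itemize}
\item For $j=0$ the price is $e^{2\ve}+o(1)>T$.
\item For $1\leq j<i$ and for $j=k$ it is at least $e^{\ve/2}(1+\ve)-o(1)>T$.
\item For $i<j\leq k-1$ it is $R>T$.
\item For $j=i$ it is $R'<T$ if $i\geq2$, and $e^{-\ve/2}(1+\ve)+o(1)<T$ if $i=1$.
\end{itemize}
So $i$ is the only active index. Iteration $i+1$ keeps the threshold and adds exactly $\ve$ to $x_i$, because $\norm{P_i}=1>\norm{C_i}$. By induction the first $k$ iterations all use the threshold $T$. It remains to fix $\kappa$ small enough and $\ell$ large enough, in terms of $\ve$ alone.
\end{proofof}

\appendix
\section{Deferred proofs}

The lower bounds below use a classical rearrangement principle~\cite{Lorentz}, which in our setting is just~\eqref{eq:sm}. If a fair choice between ``add $B$'' and ``add $C$'' is replaced by a fair choice between ``add both'' and ``add neither'', the expectation of a supermodular function does not decrease. We also need the following standard estimates.

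\begin{fact}\label{fact:prob}
Let $p\geq2$, and let $\sigma_1,\ldots,\sigma_k$ be independent uniform signs. Then $\E e^{s\sigma_1}\leq e^{s^2/2}$ for real $s$, and $(\E|\sum_j\sigma_j|^p)^{1/p}\leq\sqrt{pk}$ (Khintchine). A finite non-negative martingale $(c_j)$ with last term $c$ satisfies $\E\max_jc_j^p\leq4\,\E c^p$ (Doob).
\end{fact}

\begin{proofof}{Theorem~\ref{thm:mult}}
{\em Lower bound.} Let $G$ be as in {\bf Q2}. Since $G(0)=0$ and $G\geq0$, inequality~\eqref{eq:sm} shows that $G$ is increasing in the L\"owner order. Put $\eta=1/\sqrt{np}$. Let $M\geq0$ and $c\geq0$, and let $w,v$ be real vectors. Define
$$A=M+c(1-\eta)ww^T\qquad\text{and}\qquad B_\pm=c\eta(w\pm v/\eta)(w\pm v/\eta)^T.$$
Then $A+B_\pm$ exceeds $M+c(w\pm v)(w\pm v)^T$ by $c(1/\eta-1)vv^T\geq0$. Applying~\eqref{eq:sm} to $A,B_+,B_-$ gives
\begin{equation}\label{eq:step}
\sum_{\sigma=\pm1}G\big(M+c(w+\sigma v)(w+\sigma v)^T\big)\leq\sum_{\xi=\pm1}G\Big(M+\frac{c(1+\xi)}\eta vv^T+c(1+\eta\xi)ww^T\Big).
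\end{equation}
Let $\sigma_j,\xi_j$ for $j\in[n]$ be independent uniform signs, and let $w_j=\sum_{i\leq j}\sigma_ie_i$. Starting from $M_n=0$ and $c_n=1$, define
$$M_{j-1}=M_j+\frac{c_j(1+\xi_j)}\eta e_je_j^T,\qquad c_{j-1}=c_j(1+\eta\xi_j).$$
By~\eqref{eq:step}, $\E\,G(M_j+c_jw_jw_j^T)$ does not decrease as $j$ runs from $n$ down to $0$. Here $\norm{w_nw_n^T}=n$ and $w_0=0$. The matrix $M_0$ is diagonal, with $j$-th entry at most $2c_j/\eta$. The sequence $c_n,\ldots,c_0$ is a non-negative martingale with $\E c_0^p\leq e^{np^2\eta^2/2}=e^{p/2}$. By Fact~\ref{fact:prob},
$$n^p\leq\E\,G(w_nw_n^T)\leq\E\,G(M_0)\leq\alpha^p(2/\eta)^p\cdot4e^{p/2}.$$
Hence $\alpha\geq\sqrt{n/p}/(4\sqrt e)\geq\frac17\sqrt{n/p}$.

\medskip
{\em Upper bound.} For $2\leq p<5$ take $G(A)=(\tr A^2)^{p/2}$. At $A\neq0$, its second derivative is a non-negative combination of $\tr(BC)$ and $\tr(AB)\tr(AC)$. So $G$ is supermodular on the cone, and it achieves $\alpha=\sqrt n\leq6\sqrt{n/p}$.

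For $p\geq5$ let $h(x)=-\ln(1-x)-x$. Put $G(0)=0$, and for non-zero $A\geq0$ put
$$\Lambda(A,u)=pu+4\tr h(e^{-u}A),\qquad G(A)=\exp\min_{u>\ln\norm A}\Lambda(A,u).$$
Since $h\geq0$, we have $G(A)\geq\norm A^p$. Choosing $e^u=2\sqrt{n/p}\norm A$ and using $h(x)\leq x^2$ on $[0,1/2]$ gives $G(A)^{1/p}\leq2e\sqrt{n/p}\norm A\leq6\sqrt{n/p}\norm A$.

It remains to check supermodularity. Let $X=e^{-u}A$ have eigenvalues $x_1\geq\cdots\geq x_n$, and let $\rho=X(\I-X)^{-1}$ have eigenvalues $\rho_i=x_i/(1-x_i)$. Then
$$\Lambda_u=p-4\sum_ix_i\rho_i,\qquad\Lambda_{uu}=4\sum_ix_i\rho_i(2+\rho_i)>0.$$
As $\Lambda$ tends to infinity at both ends of the range of $u$, the minimizer is the unique zero of $\Lambda_u$. At the minimizer,
$$\Lambda_{uu}\geq2p+4x_1\rho_1^2\geq(2+\rho_1)^2.$$
Indeed, if $\rho_1\leq1$ then the right side is at most $9$. If $\rho_1\geq1$ then $x_1\geq1/2$, and $10+2\rho_1^2\geq(2+\rho_1)^2$. For $B,C\geq0$ we also have
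\begin{align*}
D\Lambda[B]&=4e^{-u}\tr(\rho B)\geq0,\\
D^2\Lambda[B,C]&=4e^{-2u}\tr\big((\I-X)^{-1}B(\I-X)^{-1}C\big)\geq0,\\
0\leq-D\Lambda_u[B]&=4e^{-u}\tr\big(\rho(2\I+\rho)B\big)\leq(2+\rho_1)\,D\Lambda[B].
\end{align*}
By Fact~\ref{fact:min}, $G$ extends smoothly to a neighbourhood of $A$, and $D^2G(A)[B,C]\geq0$. Integrating over $A+sB+tC$ with $s,t\in[0,1]$ gives~\eqref{eq:sm} for $A\neq0$. The case $A=0$ follows by continuity.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:tailored}}
In $\mathbb{R}^{k+1}$ with basis $e_0,\ldots,e_k$, take the $2k$ matrices
$$P_j^\pm=v_j^\pm(v_j^\pm)^T,\qquad v_j^\pm=\sqrt{2/k}\,e_0\pm e_j,\qquad j\in[k].$$
Define two random vectors $X,Y\in\{0,1\}^{2k}$ by independent fair choices for each $j$. The vector $X$ selects exactly one of $P_j^+,P_j^-$, and $Y$ selects both or neither. Changing one pair at a time, we see that every supermodular $G$ satisfies
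\begin{equation}\label{eq:XY}
\E\,G(X)\leq\E\,G(Y).
\end{equation}
The Gram matrix of the vectors selected by $X$ is the identity plus $2/k$ times the all-ones matrix. On the other hand, $P_j^++P_j^-=\frac4ke_0e_0^T+2e_je_j^T$. Therefore
\begin{equation}\label{eq:norms}
\norm{A(X)}=3\qquad\text{and}\qquad\norm{A(Y)}\leq2\max\{1,1+Z\},
\end{equation}
where $Z$ is the mean of the $k$ uniform signs that record the choices of $Y$. The sum of all $2k$ matrices has norm $4$.

For (a), take $k=n-1$ and multiply all the matrices by $N/4$. By~\eqref{eq:XY} with $G=e^\Phi$, together with~\eqref{eq:norms}, Fact~\ref{fact:prob} and $N\leq k$,
$$e^{3N/4}\leq e^{\Delta+N/2}\big(1+\E e^{NZ/2}\big)\leq e^{\Delta+N/2}\big(1+e^{N^2/(8k)}\big)\leq2e^{\Delta+5N/8}.$$
This gives $\Delta\geq N/8-\ln2$.

For (b), take $k=16p$. By~\eqref{eq:norms} and Fact~\ref{fact:prob}, $(\E\norm{A(Y)}^p)^{1/p}\leq2(1+\sqrt{p/k})=5/2$. As the input take all $t$-fold tensor products of the matrices $P_j^\pm$. There are $m=(32p)^t\leq n^2$ of them, each of rank one. A vector $x^{(1)}\otimes\cdots\otimes x^{(t)}\in\{0,1\}^m$ produces the matrix $A(x^{(1)})\otimes\cdots\otimes A(x^{(t)})$, whose norm is the product of the norms of the factors.

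With all factors but one fixed, the tensor product preserves $\wedge$ and $\vee$, so $G$ is supermodular in the remaining factor. Let $X^{(i)},Y^{(i)}$ be independent copies of $X,Y$, and apply~\eqref{eq:XY} to each factor in turn. This gives
$$3^{pt}\leq\E\,G(X^{(1)}\otimes\cdots\otimes X^{(t)})\leq\E\,G(Y^{(1)}\otimes\cdots\otimes Y^{(t)})\leq\alpha^p(5/2)^{pt},$$
and so $\alpha\geq(6/5)^t$.
\end{proofof}

\end{document}
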